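# When Is the Multilevel Newton Method Super-linear? A Treewidth Threshold and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The multilevel Newton method takes each Newton step in a random coordinate subspace. Its super-linear convergence has been established only under hypotheses on the iterates, and it has not been clear which problems have this property. We show that the answer depends on the sparsity of the *inverse* Hessian at the solution. Suppose that each step samples $N$ groups of variables. The method is super-linear on every self-concordant problem with a given inverse sparsity graph, whatever the group sizes, if and only if $N$ exceeds the treewidth of the graph. The same threshold decides whether there is a rate independent of the condition number, and the worst one-step contraction factor on quadratics is exactly a weighted Lovász number. For single coordinates the threshold is exact on chordal graphs, and tight up to a polynomial on all graphs. For individual Hessians no test exists: in a fixed dimension $n$, with $n-3$ coordinates sampled uniformly, super-linear convergence is undecidable.

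## 1 Introduction

Newton's method is valued for its super-linear rate. Restricting its steps to random coordinates therefore raises two questions: 1. For which Hessians does this rate survive? 2. Can these Hessians be recognized? We study both for the multilevel method of Tsipinakis, Tigas and Parpas (2026).

Theorem 3.2 of that paper gives a super-linear rate when two quantities tend to one. The first measures the loss from truncating the spectrum of the coarse Hessian. The second compares the coarse and fine Newton decrements. The first condition makes the truncation disappear in the limit, so we work with the untruncated coarse model. The second concerns the trajectory, and Remark 2.1 shows that it must be replaced.

For nonsingular Hessians, the standard guarantees for subspace Newton and block Gauss–Seidel methods are linear, with constants that depend on a spectrum (Tu et al., 2017; Gower et al., 2019; Dereziński and Yang, 2024). Closest to our first question is the work of Fuji et al. (2025) on Gaussian subspaces. They show that a linear rate is the best possible in general, and obtain a super-linear rate when the Hessian is rank deficient. Coordinate subspaces behave differently. We find dense, nonsingular and arbitrarily ill-conditioned Hessians for which two coordinates per step suffice.

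Our sufficient condition comes from classical sparse Cholesky elimination (Vandenberghe and Andersen, 2015). The converse has to exclude every sequence of samples, of any length. For this we use the brambles of Seymour and Thomas (1993). We also borrow from Colin de Verdière (1998) the use of kernels on triangular grids and their transfer through graph minors.

The second question leads to matrix mortality, which is undecidable (Paterson, 1970; Cassaigne et al., 2014). Tsitsiklis and Blondel (1997) used mortality to show that growth rates of random matrix products cannot be computed. In those results the matrices are chosen freely. Here a single Hessian determines all $\binom n3$ iteration matrices, and the method uses them in every order. We keep Paterson's encoding of words and control the unwanted products by a 3-adic argument. Boche et al. (2025) prove a different limitation of block Gauss–Seidel, concerning stopping rules for general computable objectives.

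## 2 Background and Method

### 2.1 The Coarse Model and Assumptions

Let $f$ be a closed self-concordant function on a domain in $\mathbb R^n$, with positive definite Hessian and a minimizer $x^*$. Write
$$H=\nabla^2f(x^*),\qquad G=H^{-1},\qquad \Delta_k=f(x_k)-f(x^*).$$
The coordinates are partitioned into $m$ groups, indexed by a set $V$. Fix $1\le N<m$. At iteration $k$ we draw an $N$-subset $S_k\subset V$, uniformly and independently. The prolongation $P_k$ consists of the corresponding columns of the identity, and
$$x_{k+1}=x_k-t_kP_k\big(P_k^T\nabla^2f(x_k)P_k\big)^{-1}P_k^T\nabla f(x_k).$$
The step $t_k$ is found by Armijo backtracking from $1$, with parameters $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. In the *scalar case* each group is one coordinate. This is SigmaSVD with a full eigendecomposition of the coarse Hessian.

For $T\subset V$, let $\mathbb R^T$ be the space of vectors supported on the groups in $T$. Let $\Pi_T$ be the orthogonal projection onto $\mathbb R^T$ for the inner product $\langle g,g'\rangle_G=g^TGg'$. Thus
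$$(\Pi_Tg)_T=G_{TT}^{-1}(Gg)_T,\qquad (G\Pi_Tg)_T=(Gg)_T. \tag{1}$$
If $f$ is quadratic and $g_k=\nabla f(x_k)$, then $t_k=1$ and $x_k-x^*=Gg_k$. The step annihilates the gradient on $S_k$ and leaves the error unchanged on $T_k=V\setminus S_k$. Hence
$$g_{k+1}=\Pi_{T_k}g_k,\qquad \Delta_k=\tfrac12\|g_k\|_G^2 .$$

### 2.2 Notions of Convergence

**Remark 2.1.** At each step, the largest coordinate of the error is left untouched with probability $1-N/m$. Almost surely, then, $\|x_{k+1}-x^*\|_\infty\ge\|x_k-x^*\|_\infty$ infinitely often. So the ratio of successive errors, or of successive Newton decrements, cannot tend to zero on a run that does not terminate. The appropriate notion is R-super-linear convergence.

**Definition 1.** A *word* is a finite sequence of $(m-N)$-subsets of $V$. Its *product* is the product of the corresponding projections. The Hessian $H$ is

- *mortal* if some word has product zero;
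- *super-linear* if $\Delta_k^{1/k}\to0$ almost surely, for every $f$ with this Hessian at $x^*$ and every $x_0$;
- *linear* if $\limsup_k\Delta_k^{1/k}>0$ almost surely, for the quadratic with Hessian $H$ and almost every $x_0$.

A symmetric matrix $G$ has *pattern* $\Gamma$, where $\Gamma$ is a graph on $V$, if $G_{uv}=0$ for all distinct non-adjacent $u,v$. The positive definite matrices with this pattern form the set $\mathcal S_+(\Gamma)$, which carries Lebesgue measure on the free entries.

## 3 Super-linear Convergence of the Multilevel Method

We first reduce the convergence question to an algebraic one.

**Theorem 3.1.**

(i) If $H$ is mortal, it is super-linear. More precisely, there is $q>1$ such that, almost surely, $\Delta_k\le\exp(-q^k)$ for all large $k$. If a word with product zero is repeated cyclically instead, convergence is quadratic from one cycle to the next.

(ii) If $H$ is rational and not mortal, it is linear.

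The proof is in Appendix B. Under random sampling the order $q$ is very close to one, because the method has to wait for a suitable word.

### 3.1 The Treewidth Threshold

**Theorem 3.2.** Let $\Gamma$ have treewidth $w$.

(i) If $N>w$, every $H$ with $G\in\mathcal S_+(\Gamma)$ is super-linear. One word of length $m-N+1$ has product zero for all these Hessians. On quadratics,
$$\mathbb E[\Delta_{k+1}\mid x_k]\le\left(1-\binom N{w+1}\Big/\binom m{w+1}\right)\Delta_k. \tag{2}$$

(ii) Let $N\le w$, and let each group have at least $2^m$ coordinates. Then $H$ is linear for almost every $G\in\mathcal S_+(\Gamma)$. Moreover, for every $k$ and $\eta>0$, some quadratic in this class and some $x_0\ne x^*$ satisfy $\Delta_k\ge(1-\eta)\Delta_0$ whichever samples are used.

The bound (2) holds from the first iteration and involves no eigenvalue of $H$. Part (ii) uses large groups to reach the exact threshold on every graph. The next theorem needs no groups.

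**Theorem 3.3.** In the scalar case, $H$ is linear for almost every $G\in\mathcal S_+(\Gamma)$ under any of the following conditions.

(a) $\Gamma$ has a $K_{N+1}$ minor. This holds if $\Gamma$ is chordal and $N\le w$.

(b) $\Gamma$ has a $(2N+2)\times(2N+2)$ grid minor. This holds if $\Gamma$ is planar and $w\ge12N+8$. It holds for every $\Gamma$ if $w\ge cN^{10}$, where $c$ is an absolute constant.

(c) $\Gamma$ is $d$-regular, its second largest adjacency eigenvalue is $d-\gamma$, and $N<\gamma n/(d+\gamma)$.

In particular, a bounded number of sampled coordinates makes a family of patterns super-linear if and only if the family has bounded treewidth.

### 3.2 The Worst-case Contraction Factor

Two connected vertex sets *touch* if they intersect or are joined by an edge. For a nonempty connected set $K$, let $p_K$ be the probability that $K$ is a component of $\Gamma-S_0$. Define
$$\vartheta(\Gamma,N)=\max\sum_Kp_K\langle c,u_K\rangle^2 .$$
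The maximum is over Euclidean unit vectors $c$ and $u_K$ such that $u_K\perp u_{K'}$ whenever $K$ and $K'$ do not touch. This is the weighted form of the theta number of Lovász (1979), for the graph that joins non-touching sets.

**Theorem 3.4.** The supremum of $\mathbb E\Delta_1/\Delta_0$ over all group sizes, all quadratics with $G\in\mathcal S_+(\Gamma)$ and all $x_0\ne x^*$ equals $\vartheta(\Gamma,N)$. It is less than one if and only if $N>w$. If $\Gamma$ is chordal and $N>w$, it equals the factor in (2), already in the scalar case.

Theorems 3.2–3.4 are proved in Appendix C.

### 3.3 Undecidability for Individual Hessians

The converse results above allow an exceptional set of measure zero, and one would like to describe it. In the scalar case with $N=n-1$ this is easy. The projections have rank one, so $H$ is mortal exactly when $H^{-1}$ has a zero entry. With three omitted coordinates there is no effective description.

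**Theorem 3.5.** There is a fixed $n$ for which the following problem is undecidable. Given a positive definite $n\times n$ integer matrix $H$, decide whether $H$ is super-linear in the scalar case with $N=n-3$.

The proof is in Appendix D. On the quadratic with Hessian $H$, the two alternatives are almost sure finite termination and a rate that is at best linear from almost every start. No algorithm can tell them apart.

## 4 Examples

**A matrix and its inverse.** Let $M=\operatorname{tridiag}(-1,2,-1)$. The dense Hessian $H=M^{-1}$ has $w=1$, so it is super-linear for every $N\ge2$. The sparse Hessian $H=M$ has the same condition number, but is linear for every $N<n$. Indeed, a step replaces the sampled errors by linear interpolation between the others, with zero values at positions $0$ and $n+1$. A positive error stays positive, so Theorem 3.1(ii) applies.

**An exponential kernel.** For $s_1<\dots<s_n$, the matrix $H_{ij}=e^{-|s_i-s_j|}$ has a tridiagonal inverse. With $N=n/2$, the factor in (2) is about $3/4$, however close together the points are.

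**The pentagon.** If $\Gamma$ is the 5-cycle and $N=4$, the sets with $p_K>0$ are the five vertices. Lovász's value $\sqrt5$ gives the worst-case factor $1/\sqrt5$.

## 5 Conclusion

The treewidth of the inverse Hessian determines when its sparsity guarantees a super-linear rate, and when it guarantees a rate free of the condition number. For individual Hessians, super-linear convergence is undecidable. We have not determined whether the scalar threshold equals $w+1$ on every graph, or whether undecidability persists when $N\ll n$.

## References

- H. Boche, V. Pohl, H. V. Poor. Fundamental limits for iterated function optimization on Turing machines. ISIT preprint, 2025.
- S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
- Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
- J. Cassaigne, V. Halava, T. Harju, F. Nicolas. Tighter undecidability bounds for matrix mortality, zero-in-the-corner problems, and more. arXiv:1404.0644, 2014.
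- J. Chuzhoy, Z. Tan. Towards tight(er) bounds for the excluded grid theorem. *SODA*, 2019.
- Y. Colin de Verdière. Multiplicities of eigenvalues and tree-width of graphs. *J. Combin. Theory B*, 1998.
- M. Dereziński, J. Yang. Solving dense linear systems faster than via preconditioning. *STOC*, 2024.
- T. Fuji, P.-L. Poirion, A. Takeda. Theoretical analysis of the randomized subspace regularized Newton method for non-convex optimization. *Open J. Math. Optim.*, 2025.
- R. Gower, D. Kovalev, F. Lieder, P. Richtárik. RSN: Randomized subspace Newton. *NeurIPS*, 2019.
- J. Hopcroft, J. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
- L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 1979.
- M. Paterson. Unsolvability in $3\times3$ matrices. *Stud. Appl. Math.*, 1970.
- N. Robertson, P. Seymour, R. Thomas. Quickly excluding a planar graph. *J. Combin. Theory B*, 1994.
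- P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B*, 1993.
- N. Tsipinakis, P. Tigas, P. Parpas. A multilevel low-rank Newton method with super-linear convergence rate and its application to non-convex problems. *TMLR*, 2026. arXiv:2305.08742.
- J. Tsitsiklis, V. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Math. Control Signals Systems*, 1997.
- S. Tu, S. Venkataraman, A. Wilson, A. Gittens, M. Jordan, B. Recht. Breaking locality accelerates block Gauss–Seidel. *ICML*, 2017.
- L. Vandenberghe, M. Andersen. Chordal graphs and semidefinite optimization. *Found. Trends Optim.*, 2015.

## A Background

We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $\mathbf 1_T$ for an indicator vector. We use the following known results.

**(F1)** A graph of treewidth $w$ has an elimination order in which each vertex has at most $w$ later neighbours, fill edges included. If the graph is chordal, it contains $K_{w+1}$.

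**(F2)** If $N\le w$, there is a *bramble*, that is, a family of pairwise touching connected sets, such that every $N$-set of vertices misses some member (Seymour and Thomas, 1993).

**(F3)** Treewidth at least $c_1g^9\log^{c_2}g$ forces a $g\times g$ grid minor, for absolute constants $c_1,c_2$ and $g\ge2$ (Chuzhoy and Tan, 2019). In planar graphs, treewidth at least $6g-4$ suffices (Robertson et al., 1994).

**(F4)** Let $Q\subset\mathbb R^d$ be a convex body and let $E\subset Q$ have positive measure. Every polynomial $p$ satisfies $\sup_Q|p|\le(4d|Q|/|E|)^{\deg p}\sup_E|p|$ (Brudnyi and Ganzburg, 1973).

**(F5)** If $L\succeq0$ and a symmetric matrix $Q$ is positive definite on $\ker L$, then $tL+Q\succ0$ for large $t$.

**(F6)** For some fixed $r$, Post's correspondence problem with $r$ pairs is undecidable. An instance consists of pairs $(u_i,v_i)$ of nonempty strings over $\{1,2\}$. The question is whether $u_{i_1}\cdots u_{i_s}=v_{i_1}\cdots v_{i_s}$ for some indices and some $s\ge1$. To obtain a fixed $r$, apply the reduction in Hopcroft and Ullman (1979, §8.5) to a fixed universal machine.

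## B Proof of Theorem 3.1

*Proof of (i).* Fix a word of length $L$ with product zero. It samples every group, since an unsampled part of the error never changes. Divide time into windows of length $L$. Almost surely, a fixed positive limiting fraction of the windows spell this word. Under cyclic repetition all of them do.

Each step is a damped Newton step for a restriction of $f$. Let $\tilde\lambda_k$ be its decrement. The step lowers $f$ by at least $\alpha\beta\tilde\lambda_k^2/(1+\tilde\lambda_k)$, and $t_k=1$ when $\tilde\lambda_k\le(1-2\alpha)/4$ (Boyd and Vandenberghe, 2004, §9.6.4). Hence $\tilde\lambda_k\to0$, and eventually $t_k=1$.

The initial sublevel set is compact, so the steps and the sampled gradient components tend to zero. Along the windows that spell our word, the whole gradient therefore tends to zero. Since $\Delta_k$ is nonincreasing, $x_k\to x^*$.

Taylor expansion now gives $g_{k+1}=\Pi_{T_k}g_k+O(\|g_k\|^2)$ and $\Delta_k\asymp\|g_k\|^2$. Across each late window that spells the word, $\Delta_{k+L}\le C\Delta_k^2$. Such a window at least doubles $\log(1/(C\Delta_k))$, and no step decreases this quantity. Both claims follow. ∎

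*Proof of (ii).* Put $W_k=\Pi_{T_{k-1}}\cdots\Pi_{T_0}$. For a fixed sample sequence, the vectors $g$ with $\|W_kg\|^{1/k}\to0$ form a subspace. It is proper unless $\|W_k\|^{1/k}\to0$. By Fubini's theorem, $H$ is linear whenever
$$\limsup_k\|W_k\|^{1/k}>0\quad\text{almost surely}. \tag{3}$$
If $H$ is rational, let $M$ be a common denominator of the entries of all the projections. If $H$ is not mortal, $M^kW_k$ is a nonzero integer matrix. So $\|W_k\|\ge M^{-k}$, and (3) holds. ∎

We also need a version for generic matrices.

**Lemma B.1.** Suppose that for each word there is a symmetric $G$ with pattern $\Gamma$, possibly indefinite, for which the product given by (1) is defined and nonzero. Then $H$ is linear for almost every $G\in\mathcal S_+(\Gamma)$.

*Proof.* Fix a sample sequence. The entries of $W_k\prod_{i<k}\det G_{T_iT_i}$ are integer polynomials of degree at most $nk$ in the $d$ free entries of $G$. One of them, $p_k$, is nonzero.

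We have $\sup_{[-2,2]^d}|p_k|\ge1$. To see this, substitute $2\cos s_j$ for the $j$th variable. The coefficient of any monomial of top degree then becomes a Fourier coefficient.

Suppose that $\|W_k\|^{1/k}\to0$ on a set of positive measure. By Egorov's theorem, $\sup_E|p_k|^{1/k}\to0$ on some bounded set $E$ of positive measure. This contradicts (F4) for a cube containing $E$ and $[-2,2]^d$. Fubini's theorem now gives (3) for almost every $G$. ∎

## C Proofs of the Results of Sections 3.1 and 3.2

**Lemma C.1.** Let $\mathcal K$ be a family of connected vertex sets. Suppose that each group $v$ has at least as many coordinates as there are members of $\mathcal K$ containing $v$. Let $U\succ0$ be indexed by $\mathcal K$, with $U_{KK'}=0$ for non-touching pairs. Then there are $G\in\mathcal S_+(\Gamma)$ and vectors $z_K\in\mathbb R^K$ with $\langle z_K,z_{K'}\rangle_G=U_{KK'}$.

*Proof.* For each $v\in K$, reserve a separate coordinate $(v,K)$ in group $v$. Let $z_K$ be the indicator of the coordinates reserved for $K$. Let $L$ be the quadratic form that sums $(z_{u,K}-z_{v,K})^2$ over all $K$ and all edges $uv$ inside $K$, and adds the squares of the unreserved coordinates. Its kernel is spanned by the $z_K$.

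For each ordered touching pair, including $K=K'$, choose $v\in K$ and $v'\in K'$ that are equal or adjacent. Let $Q$ be the sum of the terms $U_{KK'}z_{v,K}z_{v',K'}$. Both forms have pattern $\Gamma$, and $Q$ restricts to $U$ on $\ker L$. Take $G=tL+Q$ and use (F5). ∎

We say that $\Gamma$ *stalls* if, for every $\eta>0$, there are $G\in\mathcal S_+(\Gamma)$ and a $G$-unit vector $g$ within $G$-distance $\eta$ of every $\mathbb R^T$ with $|T|=m-N$. Projections are contractions, so every word of length $k$ then satisfies
$$\|W_kg-g\|_G\le\sum_{i<k}\|\Pi_{T_i}g-g\|_G\le k\eta. \tag{4}$$
In particular, stalling implies the hypothesis of Lemma B.1.

*Proof of Theorem 3.2.* (i) Order the groups $v_1,\dots,v_m$ as in (F1), and let $G=ZZ^T$ be the block Cholesky factorization. The $i$th block column $Z_i$ is supported on a set $B_i\subset\{v_i,\dots,v_m\}$ of size at most $w+1$. If $B_i\subset S$, the gradient $g^+$ after a step on $S$ satisfies $Z_i^Tg^+=0$. Therefore
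$$\|g\|_G^2-\|g^+\|_G^2=\|g-g^+\|_G^2\ge\sum_{i:\,B_i\subset S}\|Z_i^Tg\|^2.$$
Each $B_i$ lies in $S$ with probability at least $\binom N{w+1}/\binom m{w+1}$, and $\sum_i\|Z_i^Tg\|^2=\|g\|_G^2$. This proves (2).

For $i=1,\dots,m-N+1$, let the $i$th sample be an $N$-subset of $\{v_i,\dots,v_m\}$ containing $B_i$. Since $Z$ is triangular and invertible, the error $Gg$ vanishes on $v_1,\dots,v_i$ exactly when $Z_j^Tg=0$ for all $j\le i$. Step $i$ leaves the error on earlier groups unchanged and makes $Z_i^Tg=0$. By induction, after $m-N$ steps the error vanishes on $v_1,\dots,v_{m-N}$. The last step gives $g=0$ by (1). Theorem 3.1(i) now applies.

(ii) Apply Lemma C.1 to the bramble in (F2), with $U=J+\eta I$. The vectors $z_K$ have norm at least one and mutual distances $\sqrt{2\eta}$. Every $\mathbb R^T$ contains one of them, so $\Gamma$ stalls. Lemma B.1 and (4) give the two assertions. ∎

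*Proof of Theorem 3.3.* The sufficient conditions in terms of $w$ follow from (F1) and (F3).

(a) The $N+1$ branch sets of the minor form a bramble as in (F2). They are disjoint, so the preceding argument works with one coordinate per group.

(b) Let $\Lambda$ be the triangular grid with vertices $(a,b)$, where $a,b\ge0$ and $a+b\le N$. Its edges are those of the triangles $\{(a,b),(a+1,b),(a,b+1)\}$ with $a+b<N$. The branch sets $\{(2a+b,b),(2a+b+1,b)\}$ show that $\Lambda$ is a minor of the square grid, and hence of $\Gamma$.

Put $L(\zeta)=\sum_{a+b<N}(\zeta_{a,b+1}-\zeta_{a,b}-\zeta_{a+1,b})^2$. Its kernel has dimension $N+1$. It consists of the arrays $\zeta_{ab}=\varphi(t^a(1+t)^b)$, where $\varphi$ is a linear functional on polynomials of degree at most $N$.

Quadratic forms in $\varphi$ correspond to symmetric polynomials in $s,t$ of degree at most $N$ in each variable. The form $\zeta_{ab}^2$ corresponds to $(st)^a(1+s+t+st)^b$. By the fundamental theorem on symmetric polynomials, these form a basis. So every quadratic form on $\ker L$ is the restriction of a diagonal form.

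For each set $S'$ of at most $N$ vertices of $\Lambda$, choose a nonzero $\zeta^{S'}\in\ker L$ vanishing on $S'$. Choose a linear functional $\psi$ that is nonzero on all these vectors, and rescale them so that $\psi(\zeta^{S'})=1$. Let $Q$ be a diagonal form that restricts to $\psi^2$.

By (F5), adding a large multiple of $L$ to $Q+\eta I$ gives a matrix $U\in\mathcal S_+(\Lambda)$. In the $U$-norm, the vectors $\zeta^{S'}$ have norm at least one and mutual distances $O(\sqrt\eta)$. Apply Lemma C.1 to the branch sets of $\Lambda$ in $\Gamma$. A sample meets a collection $S'$ of at most $N$ branch sets, and $\sum_K\zeta^{S'}_Kz_K$ vanishes on that sample. So $\Gamma$ stalls.

(c) Let $A_\Gamma$ be the adjacency matrix. Take $G=\lambda I-A_\Gamma$, where
$$d-\gamma<\lambda<d-\frac{dN}{n-N}$$
and all principal submatrices of $G$ are invertible. This matrix has exactly one negative eigenvalue.

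The degrees within an $(n-N)$-set $T$ sum to at least $d(n-2N)$, so $\mathbf 1_T^TG\mathbf 1_T<0$. Hence $G$ is positive definite on the $G$-orthogonal complement of $\mathbb R^T$, and $\Pi_T$ cannot increase $g^TGg$. Since $\mathbf 1^TG\mathbf 1<0$, no product annihilates $\mathbf 1$. Lemma B.1 applies. ∎

*Proof of Theorem 3.4.* Non-touching sets give $G$-orthogonal subspaces. Splitting $T_0$ into its components, we get
$$\frac{\mathbb E\Delta_1}{\Delta_0}=\sum_Kp_K\frac{\|\Pi_Kg_0\|_G^2}{\|g_0\|_G^2}. \tag{5}$$
Choose $c=g_0/\|g_0\|_G$, and let $u_K\in\mathbb R^K$ be a $G$-unit vector of which $\Pi_Kg_0$ is a multiple. This shows that (5) is at most $\vartheta$.

Conversely, take optimal vectors $c,u_K$. We may assume that $c=\sum_Ka_Ku_K$. Apply Lemma C.1 with $U=(\langle u_K,u_{K'}\rangle)+\eta I$, and put $g_0=\sum_Ka_Kz_K$. As $\eta\to0$, we have $\|g_0\|_G\to1$ and
$$\|\Pi_Kg_0\|_G^2\ge\frac{\langle g_0,z_K\rangle_G^2}{\|z_K\|_G^2}\longrightarrow\langle c,u_K\rangle^2.$$
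So the supremum is $\vartheta$. The threshold follows from Theorem 3.2.

If $\Gamma$ is chordal, take a clique $K$ of size $w+1$ and $G=\mathbf 1_K\mathbf 1_K^T+\eta I$. Let $g_0$ be a coordinate vector in $K$. Whenever $K\not\subset S_0$, we have $\Delta_1/\Delta_0\to1$ as $\eta\to0$. This matches (2). ∎

## D Proof of Theorem 3.5

From an instance of (F6) we construct a rational $G\succ0$ such that $G^{-1}$ is mortal exactly when the instance has a solution. Scaling does not change the projections. Clearing the denominators of $G^{-1}$ and applying Theorem 3.1 then proves the theorem. Words are now sequences of triples of indices.

### D.1 Construction

Partition $n=3r+12$ indices into $F=\{1,2,3\}$ and ordered triples $B,C,D,X_1,\dots,X_r$, which we call *cells*. Join the cells by the *arrows*
$$C\to X_i,\qquad X_i\to B,\qquad B\to C,\qquad B\to D.$$
Define the column vectors
$$\ell_1=(1,1,-2),\quad \ell_2=(1,2,-3),\quad \ell_0=\ell_1+\ell_2,\quad \omega=\ell_0+16\cdot\mathbf 1,$$
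$$y=\tfrac16(1,1,-2),\quad h=(1,-1,0),\quad h'=(1,1,0),\quad e=(0,0,1).$$
The vectors $\ell_0,\ell_1,\ell_2$ have nonzero entries, zero sums and positive pairwise inner products.

The parameters are a nonzero integer $\kappa$, a nonzero integer $c_{TT'}$ for each arrow leaving $B$ or $C$, and a large power $\delta$ of $3$. They are fixed below, independently of the instance. Put $\varepsilon=\delta^2$, $b=\varepsilon^9$, $c_{X_iB}=0$, and
$$E=J+(\varepsilon-3)I,\qquad \Phi=\begin{pmatrix}-2&10&1\\10&-2&1\\1&1&-2\end{pmatrix}.$$
The matrix $\Phi$ is invertible, with $\Phi y=\mathbf 1$ and $\Phi h=-12h$.

On each cell we use the coordinates
$$[\sigma,\tau_1,\tau_2]=\tfrac{\sigma\varepsilon}3E^{-1}(\mathbf 1+\varepsilon\kappa\ell_0)+\tau_1\ell_1+\tau_2\ell_2 .$$
Here $\sigma$ is the sum of the entries. For a string $u$ with letters $u^{(j)}$, let $\bar u=\sum_ju^{(j)}b^{j-1}$. Attach to the arrows the linear maps
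$$L_{TT'}[\sigma,\tau_1,\tau_2]=[\sigma,\ \varepsilon^2c_{TT'}\tau_1,\ \varepsilon^2c_{TT'}\tau_2]\qquad(T\in\{B,C\}),$$
$$L_{X_iB}[\sigma,\tau_1,\tau_2]=\left[\sigma+\frac{\varepsilon^2(\bar u_i\tau_1-\bar v_i\tau_2)}{c_{CX_i}},\ \frac{b^{|u_i|}\tau_1}{\varepsilon^4c_{CX_i}c_{BC}},\ \frac{b^{|v_i|}\tau_2}{\varepsilon^4c_{CX_i}c_{BC}}\right].$$

The diagonal blocks of $G$ are $E$ on each cell and $G_{FF}=\Phi+\operatorname{diag}(\varepsilon^2,\varepsilon^2,\varepsilon)$. They are positive definite. The other blocks are given by symmetry and by
$$\begin{aligned}
G_{FD}&=\theta\,G_{FF}\,y\mathbf 1^T,\\
G_{FC}&=\theta\,(J+\delta h\mathbf 1^T+\varepsilon\kappa e\ell_0^T),\\
G_{FT}&=\theta\,(J+\varepsilon\kappa e\omega^T+\delta^3h'\ell_0^T)&&\text{for the other cells }T,\\
G_{T'T}&=\theta\,(3/\varepsilon)EL_{TT'}&&\text{for an arrow }T\to T',\\
G_{T'T}&=\theta\,(J+\varepsilon\kappa\omega\omega^T)&&\text{for cells not joined by an arrow.}
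\end{aligned}$$
Here $\theta=1/(1+M\varepsilon^2)$, and $M$ is the least positive integer for which $G\succ0$. Thus $G$ is computable from the instance.

Write $\propto$ for equality up to a nonzero scalar. By (1), the map $\Pi_F\Pi_D$ has rank one, and its range is spanned by $y$ on $F$. It annihilates a vector on $D$ exactly when $\sigma=0$. Also $\Pi_Cy\propto\ell_0=[0,1,1]$, and projection along an arrow acts as a nonzero multiple of $L_{TT'}$.

Starting from $\ell_0$ on $C$ and following arrows therefore gives a nonzero multiple of
$$\big[\varepsilon^4(\bar u-\bar v),\ \rho\,b^{|u|},\ \rho\,b^{|v|}\big]. \tag{6}$$
Here $u$ and $v$ concatenate the strings $u_i$ and $v_i$ of the arrows $X_i\to B$ used so far. The factor $\rho$ equals $1$, $\varepsilon^2c_{CX_i}$, $1/(\varepsilon^2c_{BC})$ and $c_{BD}/c_{BC}$ on $C$, $X_i$, $B$ and $D$, respectively. The first coordinate vanishes exactly when $u=v$.

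A solution $i_1,\dots,i_s$ thus gives the following word with product zero:
$$D,F,\ C,X_{i_1},B,\ \dots,\ C,X_{i_s},B,\ D,F .$$
It remains to show that, if there is no solution, every word has a nonzero product.

### D.2 The 3-adic Expansion

From now on, $O(\cdot)$, $o(1)$ and boundedness refer to the 3-adic absolute value $|\cdot|_3$ and its maximum norm $\|\cdot\|_3$. In this sense $\delta\to0$ as its exponent grows, and $\theta=1+O(\varepsilon^2)$. Integers have absolute value at most one, so all estimates are uniform in the instance. They will also be uniform in the word. One sufficiently high power $\delta$ therefore works throughout.

We have
$$G=G^{(0)}+\delta G^{(1)}+\varepsilon A+\delta^3G^{(3)}+O(\varepsilon^2).$$
The matrix $G^{(0)}$ equals $J-3I$, except that its $(1,2)$ and $(2,1)$ entries are $10$. The terms $G^{(1)}$ and $G^{(3)}$ come from $h$ and $h'$, and are confined to rows and columns $1,2$.

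The matrix $A$ vanishes in those rows and columns. It equals $I$ on each cell, with $A_{33}=1$ and $A_{3j}=-1/3$ for $j\in D$. On an arrow $T\to T'$, substituting the definition of $L_{TT'}$ gives
$$A_{T'T}=\kappa\ell_0\mathbf 1^T-9c_{TT'}(I-J/3).$$
The remaining blocks of $A$ can be read from the definition of $G$.

The triples $F_a=\{1,2,a\}$ with $a\ge3$ are *special*. All other triples are *ordinary*.

**Lemma D.1.** The integers $\kappa,c_{TT'}$ can be chosen so that the following hold.

(i) Place $\ell\in\{\ell_0,\ell_1,\ell_2\}$ on a cell $T$. Let $U$ consist of one to three indices outside $T\cup\{1,2\}$. Then $\sum_{j\in U}(A\ell)_j\ne0$, except in three cases: $T\to U$ is an arrow; $T=X_i$ and $U\subset B$; or $T=D$ and $U=\{3\}$.

(ii) Let $T,T'$ be triples disjoint from $F_a$, and put $\mu(T)=|T\cap C|+|\{a\}\cap C|$. Then
$$\Psi=1+\sum_{j\in T}A_{aj}+\sum_{j\in T'}A_{aj}+\tfrac16\mu(T)\mu(T')$$
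is nonzero, unless $a=3$ and $\{T,T'\}=\{C,D\}$.

*Proof.* These are finitely many affine functions of the parameters, so it suffices that none vanishes identically.

(i) If $T\to T'$, then $(A\ell)_{T'}=-9c_{TT'}\ell$. If $T=D$, then $(A\ell)_3=0$. For every other admissible $j$, the coefficient of $\kappa$ in $(A\ell)_j$ is $\ell_0^T\ell$ or $\omega_j\ell_0^T\ell$, which is positive.

Outside the exceptions, this leaves the case where $T\in\{B,C\}$ and $U$ meets a successor $T'$ in a nonempty proper subset. The sum of $\ell$ over that subset is nonzero, so the coefficient of $c_{TT'}$ is nonzero.

(ii) If $a\ne3$, the constant term is at least $1/3$. Let $a=3$. If $T\cup T'\not\subset C\cup D$, the coefficient of $\kappa$ is at least $11-5-5>0$. Otherwise the constant term is
$$\tfrac16\big((\mu(T)+2)(\mu(T')+2)-10\big).$$
It vanishes only if $\{\mu(T),\mu(T')\}=\{0,3\}$. ∎

### D.3 Regular and Live Vectors

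A nonzero rational vector $g$ on an ordinary triple $T$ is *regular* if $\xi=(Gg)_T$ satisfies
$$|\mathbf 1^T\xi|_3\ge|\delta|_3^{1/3}\|\xi\|_3 .$$
For example, $\mathbf 1_D$ is regular. The adjugate of $G_{TT}$ is $3J+O(\delta)$, so a regular vector is proportional to $\mathbf 1_T$ up to an error of norm $O(|\delta|_3^{2/3})$. Comparing the two exponents shows that
$$\text{two regular vectors on the same triple are not }G\text{-orthogonal.} \tag{7}$$
By (1), $\Pi_Tg$ is regular whenever $(Gg)_T\propto\zeta+o(1)$, with $\zeta$ bounded and $\mathbf 1^T\zeta$ bounded away from zero.

We consider words without immediate repetitions. A *passage* is the part of a word from one ordinary triple to the next.

**Lemma D.2.** Suppose that $(Gg)_{F_{a_1}}\propto(\xi_1,\xi_2,\nu_0)+o(1)$, where the *type* $(\xi_1,\xi_2,\nu_0)$ is one of
$$(1,1,1),\ (1,1,0),\ (0,4,1),\ (0,4,0),\ (4,0,1),\ (4,0,0),\ (0,0,1).$$
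Project $g$ successively onto $F_{a_1},\dots,F_{a_k}$ and then onto an ordinary triple $T'$. The result is regular, except possibly when the type is $(1,1,1)$, $k=1$ and $T'\cap F_{a_1}=\emptyset$.

*Proof.* Projection onto $F_a$ replaces $\xi=Gg$ by $G_{\cdot F_a}G_{F_aF_a}^{-1}\xi_{F_a}$. Up to an $O(\delta)$ error in the matrix, this map keeps $\xi_{F_a}$ and sets every other entry to $y^T\xi_{F_a}$.

Put $s=\xi_1+\xi_2$. After $k$ unperturbed steps, the entries are $\xi_1,\xi_2$ at positions $1,2$, then $\nu_{k-1}$ at $a_k$, and $\nu_k$ elsewhere, where
$$\nu_k=\frac{s-2\nu_{k-1}}6=\frac s8+\Big(-\frac13\Big)^k\Big(\nu_0-\frac s8\Big). \tag{8}$$
After multiplication by $-3$, each step has 3-adic norm at most one. By the ultrametric inequality, errors do not accumulate. So the true vector is proportional to $(-3)^k$ times the unperturbed one plus $o(1)$, uniformly in $k$.

The triple $T'$ contains at most one of $1,2$, and at least one index outside $F_{a_k}$. As $k\to\infty$, the rescaled sum over $T'$ approaches $\nu_0-s/8\ne0$ times one of $3,2,-1,-2$. It therefore suffices to check that the sum is nonzero for each $k$.

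For the type $(0,0,1)$, the rescaled sum equals its limit. For the other types we use the usual order on $\mathbb Q$. We have $s>0$ and $\nu_0/s\in\{0,\frac14,\frac12\}$. The map $\nu\mapsto(1-2\nu)/6$ sends $[0,\frac12)$ into $(0,\frac16]$ and sends $\frac12$ to $0$. So all entries are nonnegative, and $\nu_k>0$ unless $k=1$ and the type is $(1,1,1)$. In that case the sum is still positive if $T'$ meets $F_{a_1}$. ∎

**Lemma D.3.** Every passage other than $C,F,D$ and $D,F,C$ takes regular vectors to regular vectors.

*Proof.* Let the passage run from $T$ to $T'$, with $g\propto\mathbf 1_T+o(1)$. If it has no special triple, regularity follows from the integer inequality
$$\mathbf 1_{T'}^TG^{(0)}\mathbf 1_T\ge9-3|T\cap T'|>0 .$$

Otherwise let $F_a$ be its first special triple. The vector $(G^{(0)}\mathbf 1_T)_{F_a}/3$ has one of the first six types. By Lemma D.2, it remains to treat $T,F_a,T'$ with both ends disjoint from $F_a$.

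Write $\Sigma=G_{F_aF_a}$, and let $\chi_j$ indicate membership in $C$. Then
$$\Sigma y=\mathbf 1-\tfrac\delta3\chi_ah-\tfrac\varepsilon3e+O(\delta^3).$$
For $j\notin F_a$, with $\mu_j=\chi_j+\chi_a/3$, it follows that
$$G_{F_aj}=\Sigma y+\delta\mu_jh+\varepsilon\big(A_{aj}+\tfrac13\big)e+O(\delta^3).$$
Now use $y^T\mathbf 1=y^Th=0$, $y^Te=-1/3$ and $h^T\Phi^{-1}h=-1/6$. For $i,j\notin F_a$ we obtain
$$G_{iF_a}\Sigma^{-1}G_{F_aj}=-\varepsilon\Big(\tfrac19+\tfrac13(A_{ai}+A_{aj})+\tfrac16\mu_i\mu_j\Big)+O(\delta^3).$$
These are the entries of the map $g\mapsto(G\Pi_{F_a}g)_{T'}$. Their sum over $T'\times T$ is $-\varepsilon(\Psi+o(1))$. Lemma D.1(ii) completes the proof. ∎

A nonzero multiple of (6) is *live* if one of $u,v$ is a prefix of the other. In that case $\bar u-\bar v=O(b^{\min(|u|,|v|)})$. So a live vector satisfies
$$g\propto\ell+O(\varepsilon^2)\quad\text{for some }\ell\in\{\ell_0,\ell_1,\ell_2\}. \tag{9}$$

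Along arrows, the prefix property can be lost only on some $X_i\to B$. The first differing letters then give $|\bar u-\bar v|_3\ge|b|_3^{\min(|u|,|v|)-1}$. Since $b=\varepsilon^9$, we have $\tau_1,\tau_2=O(\varepsilon^3\sigma)$. The resulting vector satisfies
$$(Gg)_B\propto\mathbf 1+\varepsilon\kappa\ell_0+O(\varepsilon^2), \tag{10}$$
and in particular it is regular.

**Lemma D.4.** Let $g$ be live on a cell $T$. Every passage from $T$ that is not a single arrow, and does not begin with $D,F$, takes $g$ to a regular vector. If this passage has special triples, it enters them with type $(0,0,1)$ or $(1,1,0)$.

*Proof.* Normalize $g$ as in (9). Then
$$(Gg)_j=\begin{cases}-3\ell_j+O(\varepsilon),&j\in T,\\ \varepsilon(A\ell)_j+O(\varepsilon^2),&j\notin T,\ j\ge3,\\ O(\delta^3),&j=1,2,\end{cases}$$
where $\ell_j$ here denotes the entry of $\ell$ at $j$. If $T=X_i$, we have more precisely $(Gg)_j=\delta^3\ell_0^T\ell+O(\delta^4)$ for $j=1,2$, and $(Gg)_B=O(\delta^4)$.

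Suppose that the next triple $T'$ is ordinary. If it meets $T$, regularity follows because $\ell$ has a nonzero sum on the proper subset $T\cap T'$. Otherwise apply Lemma D.1(i) with $U=T'\setminus\{1,2\}$. The only exception left is $T=X_i$ with $U\subsetneq B$. Then $T'$ contains exactly one of $1,2$, and that entry dominates the other two. The result is again regular.

Suppose that the next triple is $F_a$. By the display and Lemma D.1(i), the type is $(0,0,1)$, unless $T=X_i$ and $a\in B$. In that case it is $(1,1,0)$. Lemma D.2 applies. ∎

### D.4 Completion of the Proof

Assume that the instance has no solution. Take any word, add $D$ at both ends, and remove immediate repetitions.

Let $\Pi_*$ be the $G$-orthogonal projection onto $\mathbf 1_D$. Since $E\mathbf 1=\varepsilon\mathbf 1$, the vectors on $D$ that are $G$-orthogonal to $\mathbf 1_D$ are those with $\sigma=0$. Hence $\Pi_F\Pi_D=\Pi_F\Pi_*$ and, by taking adjoints, $\Pi_D\Pi_F=\Pi_*\Pi_F$.

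Replace every $\Pi_D$ adjacent to a $\Pi_F$ by $\Pi_*$, and multiply the product by $\Pi_*$ on both sides. The result is $\Pi_*$ times a product of scalars. It therefore suffices to prove that
$$\phi=\langle\mathbf 1_D,\ \Pi_{T_k}\cdots\Pi_{T_0}\mathbf 1_D\rangle_G\ne0$$
whenever $T_0=T_k=D$ and no interior $D$ is adjacent to $F$.

Let $g_t$ and $g_t'$ be the vectors on $T_t$ obtained from $\mathbf 1_D$ by reading this word forwards and backwards. The projections are self-adjoint, so
$$\phi=\langle g_t,g'_t\rangle_G=\langle g_t,g'_{t+1}\rangle_G .$$
The passage $D,F,C$ can occur only at the start, where it produces a live vector. The passage $C,F,D$ can occur only at the end.

Suppose that the word does not end with $C,F,D$. By Lemmas D.3 and D.4 and by (10), $g_k$ is regular or live. If it is regular, $\phi\ne0$ by (7). If it is live, $\phi$ is a nonzero multiple of $\bar u-\bar v$. This is nonzero, because an arrow path from $C$ to $D$ uses at least one pair and the instance has no solution. By symmetry, $\phi\ne0$ also if the word does not begin with $D,F,C$.

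Now suppose that it begins with $D,F,C$ and ends with $C,F,D$. There are $j,j'\in[2,k-2]$ with the following property at the ordinary positions of this interval. The vector $g_t$ is live for $t\le j$ and regular afterwards. The vector $g'_t$ is live for $t\ge j'$ and regular before. Below, $\ell$ and $\ell'$ are the approximations (9) of the live vectors being paired. There are five cases.

1. If $j\ge j'$, both vectors are live at position $j$. Then $\phi\propto-3\ell^T\ell'+o(1)\ne0$.

2. If an ordinary position $t$ satisfies $j<t<j'$, both vectors are regular there, and (7) applies.

3. If $j'=j+1$ and the two cells are not joined by an arrow, then $\phi\propto\varepsilon\kappa(\omega^T\ell)(\omega^T\ell')+O(\varepsilon^2)\ne0$.

4. If $j'=j+1$ and the two cells are joined, we may assume by symmetry that $T_j\to T_{j'}$. Then $g_{j'}$ satisfies (10), and $\phi\propto\varepsilon\kappa\ell_0^T\ell'+O(\varepsilon^2)\ne0$.

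5. Otherwise, the positions between $j$ and $j'$ hold $i\ge1$ special triples. By Lemma D.4, each direction enters them with type $(0,0,1)$ or $(1,1,0)$. For vectors $(s/2,s/2,\nu)$ and $(s'/2,s'/2,\nu')$, the bilinear form $\Phi^{-1}$ takes the value
$$\frac{ss'}{16}-\frac49\Big(\nu-\frac s8\Big)\Big(\nu'-\frac{s'}8\Big).$$
Evaluating $\phi$ on the last special triple, and using (8) with its uniform error bound, gives
$$\phi\propto(-3)^{i-1}\frac{ss'}{16}-\frac49\Big(\nu_0-\frac s8\Big)\Big(\nu_0'-\frac{s'}8\Big)+o(1).$$
Each of the last two parentheses equals $1$ or $-1/4$. The second term therefore has 3-adic absolute value $9$, while the first has absolute value at most $1$. So $\phi\ne0$.

Thus no word has product zero, and Theorem 3.5 follows. ∎
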